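# Tight Regret Bounds for Projection-free Online Learning over Sets of Known and Unknown Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong convexity of the decision set improves the regret of projection-free online learning, but the size of the best possible improvement has been unknown. For an $\alpha$-strongly convex set of diameter at most $D$, let $\kappa=1/(\alpha D)$. Wan and Zhang (2021) obtained $O(\kappa T^{2/3})$ regret for convex losses over $T$ rounds, and Mhammedi (2022) improved this to $\widetilde O(\sqrt{\kappa T})$. In this paper, we determine the dimension-free minimax regret of deterministic players up to universal constants, for every $\kappa\ge1$ and every budget of at least $T$ linear optimization steps. With $T$ steps and unknown $\alpha$, it is $\Theta(\min\{\kappa^{1/4}\sqrt T,T^{3/4}\})$. With known $\alpha$, it is $\Theta(\sqrt T+\min\{\kappa^{2/3}T^{1/3},\kappa^{1/4}\sqrt T,T^{3/4}\})$. Thus curvature stops helping exactly when $\kappa$ reaches the order of $T$, and not knowing it can cost a polynomial factor.

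## 1 Introduction

In online convex optimization (OCO), a player selects $x_t$ from a convex set $\mathcal K$ and then learns a convex loss $f_t$. Its performance over $T$ rounds is measured by the regret
$$R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
A projection-free player accesses $\mathcal K$ only by linear optimization. With one such step per round, online Frank-Wolfe (OFW) has regret $O(T^{3/4})$ (Hazan and Kale 2012), whereas projections give $O(\sqrt T)$.

Wan and Zhang (2021) showed that curvature narrows this gap. If $\mathcal K$ is $\alpha$-strongly convex, OFW with line search has regret $O(\kappa T^{2/3})$, and it achieves this without being told $\alpha$. Their result raises two questions. The first is how the regret must grow with $\kappa$. This matters because $\kappa$ can be large: in their example of $\ell_p$ balls with $p<2$, it grows polynomially with the dimension. The second is whether adapting to an unknown $\alpha$ is free.

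We answer both questions for deterministic players (Table 1).

- If $\alpha$ is unknown, the right factor in front of $\sqrt T$ is $\kappa^{1/4}$. Curvature therefore helps until $\kappa\approx T$, while the earlier bounds beat $T^{3/4}$ only until $\kappa\approx T^{1/12}$ and $\kappa\approx T^{1/2}$.
- If $\alpha$ is known, the player can certify points outside the convex hull of those it has seen. The regret then stays $O(\sqrt T)$, with no dependence on $\kappa$, until $\kappa\approx T^{1/4}$. At that value, a player that does not know $\alpha$ suffers $\Omega(T^{9/16})$.

| Result | Uses $\alpha$ | Regret |
|---|---|---|
| OFW (Hazan and Kale 2012) | no | $O(T^{3/4})$ |
| OFW with line search (Wan and Zhang 2021) | no | $O(\kappa T^{2/3})$ |
| Mhammedi (2022), two steps per round | yes | $\widetilde O(\sqrt{\kappa T})$ |
| This work, one step per round | no | $\Theta(\min\{\kappa^{1/4}\sqrt T,\,T^{3/4}\})$ |
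| This work, $T$ steps in total | yes | $\Theta(\sqrt T+\min\{\kappa^{2/3}T^{1/3},\,\kappa^{1/4}\sqrt T,\,T^{3/4}\})$ |

Table 1: Regret for convex losses over strongly convex sets, when the diameter bound and the Lipschitz constant equal one.

## 2 Related Work

For general convex sets, the $T^{3/4}$ rate was recently proved optimal (Sinha 2026; Weibel et al. 2026; Aggarwal 2026). With $Q$ linear optimization steps, the minimax regret is $\Theta(\sqrt T+TQ^{-1/4})$. The hard sets behind this rate have flat faces. Our lower bound borrows three ideas from these papers. From Weibel et al., we take a walk with orthogonal steps to which each answer adds a private coordinate. From Aggarwal, we take the division into blocks and the use of an indistinguishable smaller set to restrict the decisions. The new part is a way to curve the set adaptively without revealing useful points.

For strongly convex sets, the best online bound we know of is that of Mhammedi (2022), who scales the leader toward a fixed feasible point. We know of no earlier regret lower bound for these sets beyond the classical $\Omega(\sqrt T)$.

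Offline, Garber and Hazan (2015) proved an $O(T^{-2})$ rate for smooth and strongly convex objectives over strongly convex sets. Grimmer and Liu (2026) and Pokutta (2026) showed that the optimal rate is $T^{-4}$. Pokutta computes projections by acceleration in the dual, and certifies an inner ball from two oracle answers. Our algorithm uses both devices, together with a scaling in the spirit of Mhammedi.

## 3 Main Results

We first specify the model, and then state the lower bounds and the algorithms that match them.

### 3.1 Preliminaries

All norms are Euclidean, and $\mathcal B(c,r)$ denotes a closed ball.

**Definition 1.** A convex set $\mathcal K$ is $\alpha$-strongly convex if it contains $\mathcal B\big(\gamma x+(1-\gamma)y,\ \gamma(1-\gamma)\frac\alpha2\|x-y\|^2\big)$ for all $x,y\in\mathcal K$ and $\gamma\in[0,1]$.

Balls of radius at most $1/\alpha$ have this property, and intersections preserve it.

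**Assumption 1.** The set $\mathcal K\subset\mathbb R^d$ is compact and $\alpha$-strongly convex, contains $0$, and has diameter at most $D$. Moreover, $\kappa=1/(\alpha D)\ge1$.

**Assumption 2.** The losses are convex, with subgradients of norm at most $G$.

Let $\sigma(p)=\max_{x\in\mathcal K}\langle p,x\rangle$. For $p\neq0$, the maximizer $v(p)=\nabla\sigma(p)$ is unique, and an *oracle call* returns it. For unit $p$ and $y\in\mathcal K$, letting $\gamma\to1$ in Definition 1 gives $\langle p,v(p)-y\rangle\ge\frac\alpha2\|v(p)-y\|^2$. Adding two such inequalities yields the standard bound
$$\|v(p)-v(p')\|\le\frac1\alpha\left\|\frac p{\|p\|}-\frac{p'}{\|p'\|}\right\|\le\frac{2\|p-p'\|}{\alpha\|p\|}.\tag{1}$$

**Definition 2.** A *player* is a deterministic algorithm that receives $d,T,Q,G,D,\alpha$ and accesses $\mathcal K$ through at most $Q$ oracle calls, made at any times. Its decisions must be feasible on every set satisfying Assumption 1. It is *safe* if they are feasible on every compact strongly convex set that contains $0$ and has diameter at most $D$, whatever its modulus.

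An algorithm that is not told $\alpha$ has to be safe. Every algorithm that plays convex combinations of $0$ and oracle answers is safe, even if it is tuned with $\alpha$.

Throughout, $Q\ge T$, and all hidden constants are universal. The rates are expressed through
$$\epsilon_{\rm safe}=\min\left\{\frac{\kappa^{1/4}}{Q^{1/2}},\ \frac1{Q^{1/4}}\right\},\qquad \epsilon_{\rm known}=\min\left\{\epsilon_{\rm safe},\ \Big(\frac\kappa Q\Big)^{2/3}\right\}.$$

### 3.2 Lower Bounds

The following lemma contains the construction.

**Lemma 1.** Let $m\le n\le T$ be positive integers with $Q\le nm$ and $m\le\sqrt\kappa/100$, and let $d\ge5nm$. For every safe player, there are a set and linear losses satisfying Assumptions 1 and 2 for which
$$R(T)\ge\frac{GDT}{60\sqrt n}.$$
If also $m\le\kappa/(100n^{1/4})$, this holds for every player.

Choosing $n$ and $m$ gives our main result.

**Theorem 1.** Let $d\ge10Q$. For every player, some instance with linear losses satisfies Assumptions 1 and 2 and forces
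$$R(T)=\Omega\big(GD(\sqrt T+\epsilon_{\rm known}T)\big).$$
For every safe player, the same holds with $\epsilon_{\rm safe}$ in place of $\epsilon_{\rm known}$.

Since the hard losses are linear, assuming smooth losses does not improve these rates.

### 3.3 Matching Upper Bounds

Both upper bounds use one subroutine. For a parameter $a\in(0,1]$ and a level $\ell\ge a$, define
$$\psi(s)=\Big(1+\frac sa\Big)^{-1/2}\Big(1+\frac{as}2\Big)^{-1},$$
$$\phi(y)=\int_0^{\sigma(y)}(1-\psi(s))\,ds,\qquad \phi_\ell(y)=\int_0^{\sigma(y)}\min\Big\{1-\psi(s),\frac s\ell\Big\}\,ds.$$
The gradient $\nabla\phi(y)=(1-\psi(\sigma(y)))v(y)$ is a shrunken oracle answer, with $\nabla\phi(0)=0$. If $\mathcal B(0,r)\subseteq\mathcal K$, the ball of radius $r\psi(\sigma(y))$ around it is feasible. Algorithm 1 moves within this ball for free. It occasionally recomputes $y$ with the accelerated method OGM-G of Kim and Fessler (2021). Write $\tau(y)=\epsilon+r\psi(\sigma(y))/2$.

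> **Algorithm 1: Lazy Dual Tracking**
>
> **Input:** $\epsilon,a,r,\hat\kappa$. **Initialization:** $y=z=S=\Delta=0$ and $\eta=1/(\epsilon T)$.
>
> For $t=1,\dots,T$:
> 1. Play $x_t=z+r\psi(\sigma(y))\,\Delta/\tau(y)$.
> 2. Receive $g_t=-\nabla f_t(x_t)$ and set $\Delta\leftarrow\Delta+\eta g_t$.
> 3. If $\|\Delta\|>\tau(y)$, *refresh*:
>    - Set $S\leftarrow S+\Delta$, $\Delta\leftarrow0$, $\ell=\max\{a,\sigma(y)/2\}$ and $L=1+3\hat\kappa/\ell$.
>    - Starting from $y$, run $\lceil15\sqrt L\rceil$ steps of OGM-G with parameter $L$ on $F=\phi_\ell+\frac12\|\cdot-S\|^2$. Replace $y$ by the output and set $z=\nabla\phi(y)$.
>    - If $\|y+z-S\|>\tau(y)/2$, stop and report *failure*.

**Lemma 2.** Suppose that Assumption 1 holds with its diameter condition replaced by $\mathcal K\subseteq\mathcal B(0,1)$, and let $\kappa=1/\alpha\ge1$. Let $T^{-1/2}\le\epsilon\le1/9$. Suppose that either $(a,r)=(1,0)$, or $3\sqrt\epsilon\le a\le1$, $r=\epsilon/a$ and $\mathcal B(0,r)\subseteq\mathcal K$. For any vectors with $\|g_t\|\le1$, Algorithm 1 plays feasible points, and after any number $t$ of rounds:

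1. $\sum_{s\le t}\langle g_s,u-x_s\rangle\le9\epsilon T$ for all $u\in\mathcal K$;
2. it has made at most $17(1+9\sqrt{\hat\kappa a})\,t/(\epsilon^2T)$ calls;
3. it has not failed, provided that $\hat\kappa\ge\kappa$.

Taking $r=0$ and increasing $\hat\kappa$ after each failure gives the first upper bound.

**Theorem 2.** Under Assumptions 1 and 2, a safe player that never uses $\alpha$ and makes at most $\lfloor Q/T\rfloor$ calls in each round ensures
$$R(T)=O\big(GD(\sqrt T+\epsilon_{\rm safe}T)\big).$$

When $\alpha$ is known, we can certify an inner ball and take $r>0$.

**Theorem 3.** Under Assumptions 1 and 2, a player that makes at most $Q$ calls in total ensures
$$R(T)=O\big(GD(\sqrt T+\epsilon_{\rm known}T)\big).$$

Both bounds match Theorem 1. In particular, when $\alpha$ is unknown, $\Theta(\min\{\sqrt\kappa,T\})$ calls per round are necessary and sufficient for $O(GD\sqrt T)$ regret.

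## 4 Theoretical Analysis

We derive the theorems from the two lemmas, and then prove the lemmas. In the upper bounds, we normalize $G=D=1$ and use $f_t(x_t)-f_t(u)\le\langle g_t,u-x_t\rangle$.

### 4.1 Proof of Theorem 1

On $\mathcal B(0,D/2)$, choose each gradient with norm $G$ and orthogonal to both $x_t$ and the sum of the earlier gradients. This forces regret $GD\sqrt T/2$ (Abernethy et al. 2008).

Let $\epsilon$ be $\epsilon_{\rm safe}$ or $\epsilon_{\rm known}$, as appropriate, and let $n=\lceil2000/\epsilon^2\rceil$. If $n>T$, then $\epsilon T=O(\sqrt T)$ and we are done. Otherwise, take $m=\lceil Q/n\rceil\le2Q/n$, so that $5nm\le10Q$. We check the remaining conditions of Lemma 1.

- Since $n\ge2000\sqrt Q$, we have $m\le n$.
- Since $n\ge2000Q/\sqrt\kappa$, we have $m\le\sqrt\kappa/100$.
- If $\epsilon=\epsilon_{\rm known}$, then $n^{3/4}\ge200Q/\kappa$, so $m\le\kappa/(100n^{1/4})$.

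Lemma 1 now gives $R(T)=\Omega(GD\epsilon T)$. The harder of the two instances proves the theorem. ∎

### 4.2 Proof of Theorem 2

Let $q=\lfloor Q/T\rfloor$, $\epsilon_j=14\cdot2^j/\sqrt T$ and $\hat\kappa_j=16^jq^2$. For $j=0,1,\dots$, run a fresh copy of Algorithm 1 with input $(\epsilon_j,1,0,\hat\kappa_j)$ until it fails.

On reaching an index with $\epsilon_j>Q^{-1/4}/9$, finish the game with the $q$-step OFW of Weibel et al. (2026) instead. That method is feasible on every convex set and makes $q$ calls per round. Its regret is $O(\sqrt T+T^{3/4}q^{-1/4})=O(\epsilon_jT)$.

Let $J$ be the last index reached. By Lemma 2, the total regret is $O(\epsilon_JT)$. If $J=0$, this is $O(\sqrt T)$. Otherwise, copy $J-1$ was started and failed, so $\epsilon_{J-1}\le Q^{-1/4}$ and $16^{J-1}q^2<\kappa$. Hence $\epsilon_J=O(\epsilon_{\rm safe})$.

It remains to schedule the calls. A refresh of copy $j$ uses at most $170\sqrt{\hat\kappa_j}\le q\epsilon_j^2T$ calls. Since $\tau\equiv\epsilon_j$, refreshes are more than $\epsilon_j^2T$ rounds apart. We can therefore carry out each refresh during the following rounds, at $q$ calls per round, while playing the previous $z$.

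By (9) below, a successful refresh moves $z$ by at most $3\epsilon_j$. A failure is noticed at most $\lceil\epsilon_j^2T\rceil$ rounds late. The delay thus adds $O(\epsilon_jT)$ to the regret of copy $j$. ∎

### 4.3 Proof of Theorem 3

For $T^{-1/2}\le\epsilon\le9^{-4}$, we will obtain regret $O(\epsilon T)$ with $O(\epsilon^{-2}+\kappa\epsilon^{-3/2})$ calls. Taking $\epsilon=C\max\{T^{-1/2},(\kappa/Q)^{2/3}\}$ with a large constant $C$ then respects the budget. If this value exceeds $9^{-4}$, always playing $0$ suffices. The better of this player and that of Theorem 2 proves the claim.

The true diameter may be much smaller than $1$, so we proceed in epochs. Each epoch has a radius $\rho$ and ends as soon as an oracle answer $w$ has $\|w\|>\rho$. The next radius is $\min\{1,2\|w\|\}$. Until the epoch ends, all answers are also correct for $\mathcal K_\rho=\mathcal K\cap\mathcal B(0,\rho)$, which is $(1/\kappa)$-strongly convex. The first epoch has $\rho=\epsilon$ and plays $0$, so its regret against $\mathcal K_\rho$ is at most $\epsilon T$.

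In a later epoch, $\mathcal K_\rho$ contains $0$ and the answer $w$ that started it, where $\|w\|\ge\rho/2$. It therefore contains $\mathcal B(w/2,\rho^2/(32\kappa))$. Put $\kappa'=\kappa/\rho$. The set $(\mathcal K_\rho-w/2)/(2\rho)$ is $(1/\kappa')$-strongly convex, lies in $\mathcal B(0,1)$, and contains $\mathcal B(0,1/(64\kappa'))$. Run Algorithm 1 on this set with $\hat\kappa=\kappa'$ and
$$\epsilon'=\epsilon\rho^{-3/4}\in[\epsilon,1/9],\qquad a=\max\{3\sqrt{\epsilon'},64\kappa'\epsilon'\},\qquad r=\epsilon'/a.$$
If this $a$ exceeds $1$, use $(a,r)=(1,0)$ instead.

In either case, $\sqrt{\kappa'a}=O(1+\kappa'\sqrt{\epsilon'})$. By Lemma 2, the linearized regret against $\mathcal K_\rho$ on any prefix of the epoch is at most $18\rho^{1/4}\epsilon T$. The number of calls is
$$O\big(\epsilon'^{-2}+\kappa'\epsilon'^{-3/2}\big)=O\big(\rho^{3/2}\epsilon^{-2}+\rho^{1/8}\kappa\epsilon^{-3/2}\big).$$
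The radius at least doubles until it reaches $1$, so both bounds sum geometrically over the epochs.

To compete with all of $\mathcal K$, we also query the sum of the epoch's vectors $g_t$ once every $\lceil\epsilon^2T\rceil$ rounds. This costs at most $\epsilon^{-2}$ calls in total. If the sum is zero or the epoch survives the query, a best comparator for that prefix lies in $\mathcal K_\rho$. At most $\lceil\epsilon^2T\rceil$ rounds of each epoch follow its last such prefix. There are $O(\log(1/\epsilon))$ epochs, so these rounds contribute $O(\epsilon T)$. ∎

### 4.4 Proof of Lemma 1

By scaling, let $D=2$ and $G=3$, so that $\alpha=1/(2\kappa)$. We may assume that all queries are unit vectors. Set
$$\beta=8\alpha,\qquad\zeta=10\beta m^2\le\frac1{250},\qquad\gamma=\frac\zeta{nm},\qquad\delta=\frac1{\sqrt{24n}}.$$
Let $\lambda=0$ for the claim about safe players, and $\lambda=2\alpha$ for the claim about all players.

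On a strongly convex set, each answer must beat all later answers by a margin in the queried direction. We create this margin by contracting an auxiliary body away from each query. The body has to be wide in every direction, while the points it reveals have to be useless to the player. We begin with its support function $N$.

**The auxiliary body.** Let $e_{b,k}$, for $b\in[B]$ and $k\in[2m]$, be orthonormal vectors. Write $p_{b,k}=\langle p,e_{b,k}\rangle$ and $p_{b,2m+1}=0$. Let $p^\perp$ be the component of $p$ orthogonal to all these vectors. Define
$$N(p)^2=\|p^\perp\|^2+\sum_{b,k}\Big[(p_{b,k}-p_{b,k+1})^2+\min\{p_{b,k},0\}^2\Big],\qquad s(p)=\nabla N(p),$$
$$h_b=\frac1{\sqrt m}\sum_{k=1}^{2m}\pi_ke_{b,k},\qquad\pi_k=1+\frac{k(k-1)}{4m^2}\in[1,2].$$
The squared differences form the chain quadratic of Nesterov (2004). The one-sided terms supply the width.

**Lemma 3.** The function $N$ is sublinear, and the following hold for unit vectors $p,p'$.

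(a) $\frac1{2m}\le N(p)\le\sqrt5$ and $N(p)+N(-p)\ge1$.

(b) $\|s(p)\|\le\sqrt5$, and $\langle p',s(p)\rangle\le N(p')$ with equality when $p'=p$.

(c) $\|s(p)-s(p')\|\le20m\|p-p'\|$.

(d) If $p_{b,2m}=0$, then $\langle h_b,s(p)\rangle\le-|\langle h_b,p\rangle|/(10m^2)$.

*Proof.* The function $N$ is the Euclidean norm of a vector of nonnegative sublinear functions, so it is sublinear. The squared differences sum to at most $4\sum p_{b,k}^2$. Each $p_{b,k}$ is a sum of at most $2m$ differences, so by Cauchy–Schwarz they sum to at least $\sum p_{b,k}^2/(2m)^2$. Also, $N(p)^2+N(-p)^2\ge\|p\|^2$. This proves (a), and (b) follows from sublinearity.

The map $H=\nabla(N^2/2)=Ns$ is $5$-Lipschitz. Therefore
$$N(p)\|s(p)-s(p')\|\le\|H(p)-H(p')\|+\sqrt5\,|N(p)-N(p')|\le10\|p-p'\|,$$
which gives (c).

For (d), note that $\pi_{k+1}-\pi_k=k/(2m^2)$. Summation by parts with $p_{b,2m}=0$ gives
$$\sqrt m\,\langle h_b,H(p)\rangle=-\frac1{2m^2}\sum_kp_{b,k}+\sum_k\pi_k\min\{p_{b,k},0\}\le-\frac1{2m^2}\sum_k|p_{b,k}|.$$
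Now use $N(p)\le\sqrt5$ and $\sqrt m\,|\langle h_b,p\rangle|\le2\sum_k|p_{b,k}|$. ∎

**The adversary.** We use a resisting oracle (Nemirovski and Yudin 1983). To *draw* a vector means to choose a unit vector orthogonal to all queries and all drawn vectors so far.

The game is divided into blocks.

- When block $b$ opens, draw $e_{b,1},\dots,e_{b,m}$.
- After its $j$-th query is asked, and before answering, draw $e_{b,m+j}$.
- Close the block after its $m$-th call, its $\lceil T/n\rceil$-th round, or round $T$, whichever comes first. Then draw its remaining vectors, and open the next block unless the game is over.

Before the last block, at most $n$ blocks close because of calls and at most $n-1$ because of rounds. So there are $B\le2n$ blocks, and dimension $5nm$ suffices.

Suppose that the $i$-th query $p_i$ is the $j$-th of block $b=b(i)$. Define
$$P_b=\frac\delta{\sqrt m}\sum_{b'\le b}\sum_{k\le m}e_{b',k},\qquad w_i=-2\delta\sqrt m\,e_{b,m+j},\qquad c_i=\frac\gamma2\sum_{k<i}s(-p_k),$$
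$$\xi_i=\big(P_b+w_i+c_i,\ \ 2\zeta-\gamma(i-1)\big)\in\mathbb R^d\times\mathbb R.$$
Also let $\xi_0=(0,2\zeta)$. For $\xi=(u,\theta)$, put
$$J(p,\xi)=\langle p,u\rangle+\theta N(p)+\beta(1-\|\xi\|^2)\|p\|.$$
Let $\xi_i^*=(u_i^*,\theta_i^*)$ maximize $J(p_i,\cdot)$ over $\operatorname{conv}\{\xi_0,\dots,\xi_i\}$. The adversary answers
$$v_i=u_i^*+\theta_i^*s(p_i)+\beta(1-\|\xi_i^*\|^2)p_i.\tag{2}$$

These quantities are determined at the time of the call. Indeed, $p_i$ is orthogonal to $e_{b,m+j}$ and to all vectors drawn later, and $N$ couples only neighboring coordinates. Hence $N(\pm p_i)$ and $s(\pm p_i)$ do not depend on later draws. Moreover, $s(\pm p_i)$ and $v_i$ are orthogonal to all vectors drawn after $e_{b,m+j}$.

In a round $t$ of block $b$, let $h^t$ be the part of $h_b$ supported on the vectors drawn so far. The loss is $f_t(x)=-\langle g_t,x\rangle$, where
$$g_t=h^t+2\lambda P_b.$$

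Suppose that the game ends after $I\le nm$ calls. Define $\xi_{I+1}$ by the same formula, with $b(I+1)=B$ and $w_{I+1}=0$. Let $\Xi=\operatorname{conv}\{\xi_0,\dots,\xi_{I+1}\}$. We have
$$\|P_{b(i)}+w_i\|^2\le\delta^2(b(i)+4m)\le\tfrac14,\qquad\|c_i\|\le1.2\zeta,\qquad\theta\in[\zeta,2\zeta]\text{ on }\Xi.\tag{3}$$
In particular, $\|\xi\|\le1$ on $\Xi$, and $\|g_t\|\le\sqrt8+2\alpha\le3$. The function
$$\sigma(p)=\max_{\xi\in\Xi}J(p,\xi)$$
is therefore sublinear. We take $\mathcal K$ to be the compact convex set with this support function.

**Step 1: the set is admissible.** For each $(u,\theta)\in\Xi$, we have $\sigma\ge\langle\cdot,u\rangle$, so $u\in\mathcal K$. In particular, $\mathcal K$ contains $0$ and $x^*=P_B+c_{I+1}$. By (3), $\sigma(p)\le(\frac12+6\zeta)\|p\|$, so the diameter is at most $2$.

For unit $p$, the unique maximizer $\xi(p)=(u,\theta)$ of $J(p,\cdot)$ is the projection of $(p,N(p))/(2\beta)$ onto $\Xi$. It is $\frac{\sqrt6}{2\beta}$-Lipschitz in $p$. By Danskin's theorem,
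$$v(p)=u+\theta s(p)+\beta(1-\|\xi(p)\|^2)p.\tag{4}$$
By Lemma 3, the Lipschitz constant of $v$ on the unit sphere is at most
$$\frac3\beta+40m\zeta+\sqrt6+\beta\le\frac4\beta=\frac1{2\alpha}.$$
Thus $\|v(p')-v(p)\|\le\|p'-p\|/\alpha$ for unit $p$ and every $p'\ne0$. Integrating along a segment gives
$$\sigma(p')\le\langle p',v(p)\rangle+\frac1{2\alpha}\|p'-p\|^2.$$
For $x\in\mathcal K$, take $p'=p+\alpha(x-v(p))$ and use $\langle p',x\rangle\le\sigma(p')$. This yields $\langle p,v(p)-x\rangle\ge\frac\alpha2\|x-v(p)\|^2$, that is, $x\in\mathcal B(v(p)-p/\alpha,1/\alpha)$.

Each of these balls lies in the supporting halfspace of $\mathcal K$ with normal $p$. So $\mathcal K$ equals their intersection and is $\alpha$-strongly convex.

**Step 2: the answers are correct.** Fix $i$ and write $p=p_i$. By (2) and (4), it suffices to show that $\xi_i^*$ maximizes $J(p,\cdot)$ over all of $\Xi$.

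Let $\Gamma=(p,N(p))-2\beta\xi_i^*$ be the gradient at $\xi_i^*$. We know that $\langle\Gamma,\xi_k-\xi_i^*\rangle\le0$ for $k\le i$. It remains to show that $\langle\Gamma,\xi_k-\xi_i\rangle\le0$ for $k>i$. We have
$$\xi_k-\xi_i=\big(P_{b(k)}-P_{b(i)}+w_k-w_i,\ 0\big)+\gamma\sum_{j=i}^{k-1}\big(\tfrac12s(-p_j),\ -1\big).$$

The vectors $P_{b(k)}-P_{b(i)}$ and $w_k$ are orthogonal to both $p$ and $u_i^*$. The vector $w_i$ is orthogonal to $p$, and $\langle u_i^*,w_i\rangle\le\|w_i\|^2$ because only $\xi_i$ among $\xi_0,\dots,\xi_i$ has a component along it. So the first term contributes at most $2\beta\|w_i\|^2=\gamma/30$.

Since $\|\xi_i^*\|\le1$ and $3\beta\le N(p)/2$, each summand satisfies
$$\big\langle\Gamma,(\tfrac12s(-p_j),-1)\big\rangle\le\tfrac12\langle p,s(-p_j)\rangle-N(p)+3\beta\le\tfrac12\big(\langle p,s(-p_j)\rangle-N(p)\big).$$
The right side is nonpositive by Lemma 3(b). For $j=i$, it equals $-\frac12(N(-p)+N(p))\le-\frac12$. Altogether, $\langle\Gamma,\xi_k-\xi_i\rangle\le\gamma/30-\gamma/2<0$.

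The interaction is therefore the actual run of the player on $\mathcal K$.

**Step 3: the answers are useless.** Fix a round $t$ in block $b$, and consider the calls $i$ made before it. All their queries satisfy $(p_i)_{b,2m}=0$. Lemma 3(d) and $\theta_i^*\ge\zeta=10\beta m^2$ give
$$\langle h_b,c_i\rangle\le0,\qquad\big\langle h_b,\ \theta_i^*s(p_i)+\beta(1-\|\xi_i^*\|^2)p_i\big\rangle\le0.$$
Moreover, $\langle h_b,P_{b(i)}+w_i\rangle$ is zero if $b(i)<b$, and at most $2\delta-2\delta=0$ if $b(i)=b$. By convexity, $\langle h_b,u_i^*\rangle\le0$. As $v_i$ is orthogonal to the vectors not yet drawn,
$$\langle h^t,v_i\rangle=\langle h_b,v_i\rangle\le0.\tag{5}$$
By (2) and (3), $\|v_i\|\le\delta\sqrt{b+4m}+6\zeta$, and hence
$$\|v_i\|^2\le E_b:=\delta^2(b+4m)+7\zeta\le1.\tag{6}$$

**Step 4: feasibility restricts the decisions.** For $\mu>0$, consider
$$\mathcal K^\mu=\mathcal K\cap\{x:\langle h^t,x\rangle+\mu\|x\|^2\le\mu E_b\}.$$
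The second set is a ball of squared radius at most $2/\mu^2+1$. Thus $\mathcal K^\mu$ is strongly convex, and it is $\alpha$-strongly convex when $\mu=2\alpha$.

By (5) and (6), $\mathcal K^\mu$ contains $0$ and all answers given before round $t$. These answers remain the unique maximizers over $\mathcal K^\mu$. On this set with the same losses, the player therefore makes the same decision $x_t$.

Consequently, every player has $x_t\in\mathcal K^{2\alpha}$. A safe player has $x_t\in\mathcal K^\mu$ for all $\mu>0$, and we let $\mu\to0$. In both cases,
$$\langle h^t,x_t\rangle+\lambda\|x_t\|^2\le\lambda E_b.\tag{7}$$

**Step 5: the regret.** Using (7) and $2\langle P_b,x_t\rangle\le\delta^2b+\|x_t\|^2$, we get
$$\langle g_t,x_t\rangle\le\lambda(2\delta^2b+4\delta^2m+7\zeta).$$
For the comparator, $\langle h^t,P_B\rangle\ge\delta$ and $\langle P_b,P_B\rangle=\delta^2b$. Hence
$$\langle g_t,x^*\rangle\ge\delta+\langle h^t,c_{I+1}\rangle+\lambda(2\delta^2b-1.2\zeta).$$

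Different blocks are orthogonal, and each has at most $2T/n$ rounds. So $\|\sum_th^t\|\le4T/\sqrt n\le20\delta T$, and
$$\frac{R(T)}T\ge\delta-24\zeta\delta-4\lambda\delta^2m-9\lambda\zeta.\tag{8}$$
Here $24\zeta\le1/10$ and $4\lambda\delta m\le1/10$. The last term vanishes if $\lambda=0$. If $\lambda=2\alpha$, the additional condition on $m$ gives
$$9\lambda\zeta=1440\alpha^2m^2\le\frac{0.036}{\sqrt n}\le\frac\delta5.$$
Thus (8) gives $R(T)\ge\delta T/2\ge T/(10\sqrt n)$. Since $GD=6$, the lemma follows. ∎

### 4.5 Proof of Lemma 2

We use the following guarantee for OGM-G.

**Lemma 4** (Kim and Fessler 2021). Let $F:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, and suppose that it has a minimizer. Starting from $y$, OGM-G evaluates $M\ge1$ gradients and returns $y'$ with $\|\nabla F(y')\|^2\le4L(F(y)-\min F)/M^2$.

If $F$ is also $1$-strongly convex, then $F(y)-\min F\le\frac12\|\nabla F(y)\|^2$. In that case, $\lceil15\sqrt L\rceil$ steps reduce the gradient norm by a factor of at least $10$.

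The function $\psi$ is a product of positive, decreasing, convex functions, so it has these three properties too. It also satisfies
$$\psi(0)=1,\qquad|\psi'|\le\frac1a,\qquad\psi\Big(s+\frac a2\Big)\ge\frac{\psi(s)}2,\qquad\int_0^\infty\psi\le\int_0^\infty\frac{\sqrt{a/s}}{1+as/2}\,ds=\pi\sqrt2.$$
The conditions on the parameters give $\eta\le\epsilon\le\tau(y)\le a/6$.

**Feasibility.** Whenever a decision is made, $\|\Delta\|\le\tau(y)$. So $x_t$ is a convex combination of $v(y)$ and a point of $\mathcal B(0,r)$, where the latter has weight $\psi(\sigma(y))$.

**Regret.** The function $\phi$ is convex. Its Moreau envelope
$$\Phi(S)=\min_y\Big\{\phi(y)+\tfrac12\|S-y\|^2\Big\}$$
is $1$-smooth, with $\Phi(0)=0$ and $\nabla\Phi(y+\nabla\phi(y))=\nabla\phi(y)$. Since $\phi(y)\ge\langle y,u\rangle-\pi\sqrt2$ for $u\in\mathcal K$, we have $\Phi(S)\ge\langle S,u\rangle-5$. The test in the refresh ensures that, whenever a decision is made,
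$$\|z-\nabla\Phi(S)\|\le\|y+z-S\|\le\tau(y)/2.\tag{9}$$

Call the rounds between consecutive refreshes a *phase*. During a phase, $S$, $z$ and $\tau$ are fixed. Let $\Delta_t$ be the value of $\Delta$ when $x_t$ is played, and let $\Delta$ be its final value. Expanding $\|\Delta\|^2$ and applying (9) give, respectively,
$$\sum_t\langle\eta g_t,z+2\Delta_t\rangle=\langle z,\Delta\rangle+\|\Delta\|^2-\sum_t\|\eta g_t\|^2,$$
$$\Phi(S+\Delta)-\Phi(S)\le\langle z,\Delta\rangle+\frac\tau2\|\Delta\|+\frac12\|\Delta\|^2.$$
In a completed phase, $\|\Delta\|>\tau$, so the last expression is at most $\langle z,\Delta\rangle+\|\Delta\|^2$. In an unfinished phase, it exceeds this by at most $\tau^2/8\le1$.

Finally, $\|x_t-(z+2\Delta_t)\|\le2\tau-r\psi(\sigma(y))=2\epsilon$. Summing over the phases,
$$\eta\sum_{s\le t}\langle g_s,u-x_s\rangle\le5+1+\eta^2T+2\epsilon\eta T\le9,$$
which is claim 1.

**Number of calls.** A refresh uses at most $17\sqrt L$ calls and follows a phase of more than $\tau/\eta$ rounds. So it suffices to prove
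$$\epsilon\sqrt L/\tau\le1+9\sqrt{\hat\kappa a}.$$
Let $s=\sigma(y)$ during that phase. Since $\ell\ge(a+s)/3$, we have $\sqrt L\le1+3\sqrt{\hat\kappa/(a+s)}$.

If $a=1$ or $s\ge1/a$, then $1/(a+s)\le a$, and the bound follows from $\tau\ge\epsilon$. Otherwise, $r=\epsilon/a$ and $s<1/a$. The bound then follows from $\tau\ge\epsilon$ together with
$$\tau\ge\frac{r\psi(s)}2\ge\frac\epsilon{3\sqrt{a(a+s)}}.$$
This proves claim 2.

**No failure.** The function $\omega(s)=\min\{1-\psi(s),s/\ell\}$ is concave and nondecreasing, with $0\le\omega(s)\le s/\ell$. It is therefore $(1/\ell)$-Lipschitz. Since $\nabla\phi_\ell(y)=\omega(\sigma(y))v(y)$, inequality (1) gives
$$\|\nabla\phi_\ell(y)-\nabla\phi_\ell(y')\|\le\frac{\|y-y'\|}\ell+\frac{\|y\|}\ell\cdot\frac{2\kappa\|y-y'\|}{\|y\|}\le\frac{3\kappa}\ell\|y-y'\|.$$
This extends to the origin by continuity. If $\hat\kappa\ge\kappa$, then $F$ is $L$-smooth and $1$-strongly convex. Note also that $\nabla\phi_\ell=\nabla\phi$ wherever $\sigma\ge\ell$, and everywhere if $\ell=a$.

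Consider a refresh from $y$ to $y'$, and write $\tau=\tau(y)$. By the choice of $\ell$, the two gradients agree at $y$. Thus (9) gives
$$\|\nabla F(y)\|\le\frac\tau2+\tau+\eta\le\frac{5\tau}2.$$
Lemma 4 gives $\|\nabla F(y')\|\le\tau/4$, and strong convexity then gives $\|y'-y\|\le3\tau\le a/2$.

It follows that $|\sigma(y')-\sigma(y)|\le a/2$. So the two gradients also agree at $y'$, and $\tau(y')\ge\tau/2$. We conclude that
$$\|y'+\nabla\phi(y')-S\|=\|\nabla F(y')\|\le\frac\tau4\le\frac{\tau(y')}2,$$
which proves claim 3. ∎

## 5 Conclusion and Future Work

We have determined how far the bound of Wan and Zhang (2021) for convex losses can be improved by deterministic players in high dimension. With one call per round and unknown curvature, $\kappa T^{2/3}$ can be reduced to $\min\{\kappa^{1/4}\sqrt T,T^{3/4}\}$ and no further. Knowing the curvature gives an additional gain exactly when $1\ll\kappa\ll T^{2/5}$.

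Our hard set depends on the player's queries, so the lower bound does not cover randomized players. Whether randomization improves the dependence on $\kappa$ remains open. We have also not treated budgets $Q<T$.
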